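\documentclass[10pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{setting}{Setting}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\mD}{\mathcal{D}_{G,f}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{The Limits of Converse Bounds from Subadditive $(G,f)$-Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $(G,f)$-divergence is a non-decreasing function $G$ of an $f$-divergence. If it is subadditive over products, data processing turns it into a single-letter converse for hypothesis testing and channel coding. We ask how strong this converse becomes when it is optimized over all subadditive pairs $(G,f)$, separately for every blocklength $n$ and error probability $\epsilon$. For a fixed non-trivial testing problem or memoryless channel on finite alphabets, we prove that the whole class improves on Arimoto's R\'enyi bound by at most $O(\log n\,\log(n/\epsilon))$ in the blocklength. For fixed $\epsilon$ and positive (maximal) dispersion $V$, the best bound on the logarithm of the code size is therefore
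\[
nC+\sqrt{2nV\log\tfrac1{1-\epsilon}}+O(\log^2 n),
\]
so the method cannot produce the true second-order term. For strictly positive channels and positive rates below capacity, we show that it also stays a positive distance from the sphere-packing exponent. No regularity of $G$ or $f$ is assumed beyond monotonicity and convexity, respectively.
\end{abstract}

\section{Introduction}
Many converse proofs in information theory have two steps. A divergence between $n$-letter distributions is bounded from below by data processing, and from above by a sum of single-letter terms. With the Kullback--Leibler (KL) divergence this gives Fano's bound. With R\'enyi divergences it gives Arimoto's strong converse~\cite{arimoto,PV}.

Abin, Zinati, Gohari, Yassaee and Mojahedian~\cite{AZGYM} observed that the second step needs only subadditivity. They studied the divergences
\[
\mD(P\|Q)=G\bigl(D_f(P\|Q)\bigr),\qquad D_f(P\|Q)=\sum_y Q(y)f\!\left(\frac{P(y)}{Q(y)}\right),
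\]
and constructed many subadditive pairs $(G,f)$ outside the R\'enyi family. Further families appear in~\cite{AG}. The resulting converses have the form
\begin{equation}\label{eq:converse}
\mD\bigl(\mathrm{Bern}(\alpha)\,\|\,\mathrm{Bern}(\beta)\bigr)\le n\,C_{G,f}.
\end{equation}
In testing $P$ against $Q$, the numbers $\alpha$ and $\beta$ are the probabilities of deciding for $P$ under the two hypotheses, and $C_{G,f}=\mD(P\|Q)$. In coding with $M$ messages and error probability $\epsilon$, we have $\alpha=1-\epsilon$ and $\beta=1/M$, and $C_{G,f}$ is the largest $(G,f)$-information across the channel.

This paper asks what the \emph{best} inequality of the form \eqref{eq:converse} can prove. The pair $(G,f)$ may be tailored to the channel, to $n$, and to $(\alpha,\beta)$. One might hope for an exact converse. Data processing for all $f$-divergences characterizes the achievable pairs $(\alpha,\beta)$, and there are subadditive divergences, not of the form $G(D_f)$, that also characterize them (Remark~\ref{rem:exact}). We show that the two requirements together are much more restrictive than either one alone.

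\subsection*{Comparison with R\'enyi divergence}
Our main result, Theorem~\ref{thm:main}, is non-asymptotic. Fix a channel of positive capacity, or distinct distributions $P\ll Q$, on finite alphabets. If $0<\beta\le\alpha<1$ and Arimoto's bound does not exclude $(\alpha,\beta)$ at blocklength $n$, then no subadditive pair excludes it at blocklength
\[
n+KL\log\Bigl(2+\frac nL\Bigr),\qquad L=\log\frac{2n}{1-\alpha}.
\]
The constant $K$ depends only on the channel, or on $(P,Q)$.

The proof does not require a description of the subadditive pairs. We split the target $(\alpha,\beta)$ into about $n$ equal factors. Usually $j$ observations do not suffice to produce $j$ of these factors. However, a \emph{single} $f$-divergence cannot detect this at every $j$: once $O(L)$ observations are added, it fails to do so somewhere in each interval $(k/2,k]$. Subadditivity then joins logarithmically many such lengths together.

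\subsection*{Applications}
For fixed $\epsilon$ and positive maximal dispersion $V$, we determine the best bound of the form \eqref{eq:converse} up to $O(\log^2n)$ (Theorem~\ref{thm:second}). Its second-order term is $\sqrt{2nV\log(1/(1-\epsilon))}$, which exceeds the true one for every $\epsilon$. If $G$ must be convex, as in the coding converse of~\cite{AZGYM}, then Fano's bound is already optimal up to $O(\log^2n)$ at fixed $\epsilon$ (Corollary~\ref{cor:convex}).

When both errors are exponentially small, subadditive pairs can beat all R\'enyi divergences by a constant factor in the blocklength (Example~\ref{ex:tv}). Even so, for strictly positive distributions and rates $0<R<C$, they never reach the Hoeffding or sphere-packing exponent (Theorem~\ref{thm:exponent}). We do not determine the best exponent that they do reach.

\subsection*{Related work}
Polyanskiy and Verd\'u~\cite{PV} derived Arimoto's bound from data processing and extended the argument to general divergences. Under \emph{exact} product rules, the special role of R\'enyi divergence is well understood. Mu, Pomatto, Strack and Tamuz~\cite{MPST} proved that an additive divergence satisfying data processing and a finiteness condition is a mixture of R\'enyi divergences. Cruz, Calmon and Yu~\cite{CCY} proved that an $f$-divergence with an exact tensorization formula is a power divergence or a combination of the two KL divergences. These classifications do not apply to subadditive pairs. For those, \cite{AZGYM,AG} give sufficient conditions and examples, but no limit on the strength of \eqref{eq:converse}.

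The closest limitation result that we know is due to Liu, van Handel and Verd\'u~\cite[Appendix~A]{LvHV}. They show that arguments starting from data processing for the KL divergence, such as blowing-up, cannot give a second-order term of order below $\sqrt{n\log n}$. That result concerns one divergence, and R\'enyi divergences are not subject to it. Bruno, Vandenbroucque and Esposito~\cite{BVE} compare finite-sample R\'enyi converses with those of several particular $f$-divergences. Our comparison covers all subadditive pairs at once. The sphere-packing theorem of~\cite{AZGYM} uses the tilting argument of~\cite{SGB} and is not an instance of \eqref{eq:converse}, so it does not conflict with Theorem~\ref{thm:exponent}.

Several of our tools are classical. The auxiliary channel is that of Dueck and K\"orner~\cite{DK}, and Lemma~\ref{lem:select} is a minimum-ratio argument of the kind used in Perron--Frobenius theory. The proof of Theorem~\ref{thm:exponent} uses the linearity of $D_f$ in the masses when the likelihood ratios are held fixed, as do~\cite{AZGYM,CCY}.

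\subsection*{Organization}
Section~\ref{sec:def} defines the class of converses. Section~\ref{sec:main} proves the comparison theorem, and Section~\ref{sec:app} treats fixed error probabilities and error exponents. The remaining proofs are in the appendices.

\subsection*{Notation}
All alphabets are finite, logarithms are natural, and $[t]^+=\max\{t,0\}$. An \emph{experiment} is a pair of distributions $P\ll Q$. We write $D$ for the KL divergence, $H_s(P,Q)=\sum_yP(y)^sQ(y)^{1-s}$, and $D_s=\frac1{s-1}\log H_s$ for the R\'enyi divergence of order $s$. Inside a divergence, a number $\alpha$ stands for $\mathrm{Bern}(\alpha)$. A channel $W$ from $\cX$ to $\cY$ has rows $W_x$, and $pW$ is its output distribution under the input distribution $p$. We put $D(U\|W|p)=\sum_xp(x)D(U_x\|W_x)$, and define $D(U\|q|p)$ in the same way for a distribution $q$.

\section{$(G,f)$-divergences and single-letter converses}\label{sec:def}

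\begin{definition}
Let $f:[0,\infty)\to\mathbb R\cup\{\infty\}$ be convex and finite on $(0,\infty)$, with $f(1)=0$. Let $G:[0,\infty]\to[0,\infty]$ be non-decreasing, with $G(0)=0$. The pair $(G,f)$ is \emph{subadditive} if, for all experiments $(P,Q)$ and $(P',Q')$,
\[
\mD(P\otimes P'\|Q\otimes Q')\le\mD(P\|Q)+\mD(P'\|Q').
\]
\end{definition}
This includes the divergence-subadditive pairs of~\cite{AZGYM}, after extending $G$ by $+\infty$ outside its domain. We treat two problems together, each described by a channel $W$ and a set $\cQ$ of distributions on $\cY$.

\begin{setting}[Hypothesis testing]\label{set:test}
The channel has a single input, with row $P$, and $\cQ=\{Q\}$. Here $Q$ is strictly positive and $P\ne Q$.
\end{setting}

\begin{setting}[Channel coding]\label{set:code}
The channel $W$ has positive capacity, every output has positive probability under some input, and $\cQ$ is the set of all distributions on $\cY$.
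\end{setting}

In both settings, define
\[
C_{G,f}\triangleq\sup_p\inf_{q\in\cQ}\sum_xp(x)\,\mD(W_x\|q),
\]
where the sum is $+\infty$ if $W_x\not\ll q$ for some $x$ with $p(x)>0$. In Setting~\ref{set:code} this is $\sup_{p_X}I_{G,f}(X;Y)$ in the notation of~\cite{AZGYM}. We write $C$ for its value under the KL divergence and $C_{1+\lambda}$ for its value under $D_{1+\lambda}$. Thus $C>0$ is $D(P\|Q)$ or the channel capacity, and $C_{1+\lambda}\ge C$ is non-decreasing in $\lambda>0$.

\begin{definition}
Let $0<\beta\le\alpha<1$ and let $N>0$ be real. The point $(\alpha,\beta)$ is \emph{$N$-consistent} if $\mD(\alpha\|\beta)\le N\,C_{G,f}$ for every subadditive pair $(G,f)$.
\end{definition}

Take $\mD=D_{1+\lambda}$ and keep only the first of the two terms of $H_{1+\lambda}$. This shows that an $n$-consistent point satisfies \emph{Arimoto's bound}
\begin{equation}\label{eq:arimoto}
\log\frac1\beta\le nC_{1+\lambda}+\frac{1+\lambda}{\lambda}\log\frac1\alpha\qquad\text{for all }\lambda>0.
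\end{equation}

\begin{remark}
In~\cite[Theorems~5 and~6]{AZGYM}, inequality \eqref{eq:converse} is proved for tests with any subadditive pair, and for codes when $G$ is also convex. For codes and general $G$, the argument of~\cite{PV} gives \eqref{eq:converse} with $C_{G,f}$ replaced by the radius $\inf_q\max_x\mD(W_x\|q)$. The radius is at least $C_{G,f}$, with equality for the KL and R\'enyi divergences~\cite{csiszar95}. Hence all results below also hold with the radius in place of $C_{G,f}$.
\end{remark}

\subsection{The variational form of Arimoto's bound}
For an input distribution $p$ and a channel $U$ with $U_x\ll W_x$ for all $x$, let
\[
J(p,U)\triangleq\min_{q\in\cQ}D(U\|q|p).
\]
This is $D(U\|Q)$ in Setting~\ref{set:test} and the mutual information in Setting~\ref{set:code}. We use the classical equality of the two expressions for the strong converse exponent~\cite{DK,csiszar95,CK}: for every $R\ge0$,
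\begin{equation}\label{eq:DK}
\sup_{\lambda>0}\frac{\lambda}{1+\lambda}\bigl(R-C_{1+\lambda}\bigr)=\min_{p,U}\Bigl\{D(U\|W|p)+[R-J(p,U)]^+\Bigr\}.
\end{equation}
Let $\bar a=\max_y\log(1/Q(y))$ in Setting~\ref{set:test} and $\bar a=\log|\cY|$ in Setting~\ref{set:code}. Then $J(p,U)\le\bar a$ and $C_{1+\lambda}\le\bar a$.

\subsection{Comparison with binary experiments}
\begin{lemma}\label{lem:basic}
Let $(G,f)$ be subadditive and let $\alpha,\beta,\alpha',\beta',w\in(0,1]$, with $\beta\le\alpha$ and $\beta'\le\alpha'$. Then:
\begin{enumerate}
\item[(a)] $\mD(\alpha\|\beta)\le\mD(\alpha'\|\beta')$ if $\beta'\le\beta\le\alpha\le\alpha'$.
\item[(b)] $\mD(w\alpha\|w\beta)\le\mD(\alpha\|\beta)$.
\item[(c)] $\mD(\alpha\alpha'\|\beta\beta')\le\mD(\alpha\|\beta)+\mD(\alpha'\|\beta')$.
\end{enumerate}
\end{lemma}

The next lemma replaces $f$ by a monotone function of the log-likelihood ratio.

\begin{lemma}\label{lem:phi}
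For every $f$ there is a non-decreasing $\varphi:\mathbb R\to[0,\infty)$ with the following property. Let $(P,Q)$ be any experiment, $S=\log(P/Q)$, and $0<\beta\le\alpha<1$. If
\[
\E_P\,\varphi(S)\ge\alpha\,\varphi\Bigl(\log\frac\alpha\beta\Bigr)\qquad\text{and}\qquad\sum_y\min\{P(y),Q(y)\}\le1-\alpha,
\]
then $D_f(\alpha\|\beta)\le D_f(P\|Q)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:basic}.

\section{Subadditive divergences versus R\'enyi divergences}\label{sec:main}

\begin{theorem}\label{thm:main}
In Setting~\ref{set:test} or~\ref{set:code}, there is a constant $K$, depending only on $(P,Q)$ or $W$, with the following property. Let $n\ge1$ be an integer, let $0<\beta\le\alpha<1$, and put $L=\log\frac{2n}{1-\alpha}$. If $(\alpha,\beta)$ satisfies Arimoto's bound \eqref{eq:arimoto}, then every subadditive pair $(G,f)$ satisfies
\[
\mD(\alpha\|\beta)\le\Bigl(n+KL\log\Bigl(2+\frac nL\Bigr)\Bigr)C_{G,f}.
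\]
\end{theorem}

\subsection{Selecting a blocklength}
The following lemma finds a length at which a monotone function loses almost nothing to random fluctuations. It needs no bound on the growth of the function.

\begin{lemma}\label{lem:select}
Let $k\ge1$ be an integer, $t>0$, and $h:\mathbb Z\to[0,\infty)$ non-decreasing. For each integer $j\in(k/2,k]$, let $\zeta_j$ be an integer-valued random variable with $\E e^{-t(\zeta_j-j)}\le1$. Then some such $j$ satisfies
\[
\E h(\zeta_j)\ge\bigl(1-e^{-tk/2}\bigr)h(j).
\]
\end{lemma}
\begin{proof}
Put $\omega(i)=1-e^{-t(i-k/2)}$. Let $j$ minimize $h(j)/\omega(j)$ over the integers in $(k/2,k]$, and let $c\ge0$ be the minimum. We claim that
\[
h(i)\ge c\,\omega(k)\,\omega(i)\qquad\text{for all }i\in\mathbb Z.
\]
For $i\le k/2$ the right side is non-positive. For $k/2<i\le k$, use $h(i)\ge c\,\omega(i)$ and $\omega(k)\le1$. For $i>k$, use $h(i)\ge h(k)\ge c\,\omega(k)$ and $\omega(i)\le1$. The hypothesis gives $\E\,\omega(\zeta_j)\ge\omega(j)$. Therefore $\E h(\zeta_j)\ge c\,\omega(k)\omega(j)=\omega(k)h(j)$.
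\end{proof}

\subsection{A change of measure}
Fix an input distribution $p$, a channel $U$ with $U_x\ll W_x$ for all $x$, a strictly positive $q\in\cQ$, and an integer $m\ge1$. Put
\begin{equation}\label{eq:da}
d=D(U\|W|p),\qquad a=J(p,U)-d.
\end{equation}
For $j\ge1$, let $(P_j,Q_j)$ be the product experiment containing $\lfloor jp(x)\rfloor+m$ copies of $(W_x,q)$ for each $x\in\cX$, and let $S_j=\log(P_j/Q_j)$. Let $\widetilde P_j$ be obtained from $P_j$ by replacing $\lfloor jp(x)\rfloor$ of the copies of $W_x$ by $U_x$, for each $x$. We write $\tE$ for expectation under $\widetilde P_j$.

\begin{lemma}\label{lem:est}
There are constants $c_0>0$ and $K_1\ge1$, depending only on the setting and not on $p,U,q,m,j$, such that for all $\theta,\eta\in(0,\frac12]$ and all functions $\psi\ge0$,
\begin{align}
\log\tE\,e^{-\theta(S_j-ja)}&\le\theta\bigl(K_1\theta j+K_1\log(2j)-c_0m\bigr),\label{eq:mgf}\\
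\E_{P_j}\psi&\ge e^{-j(d+K_1\eta)}\bigl(\tE\,\psi^\eta\bigr)^{1/\eta},\label{eq:holder}\\
\sum\min\{P_j,Q_j\}&\le e^{-c_0m/2}.\label{eq:overlap}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:est}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Implied constants in this proof depend only on the setting. Write $\ell=\log(1/\alpha)$ and $\xi=\log(1/\beta)$.

\medskip\noindent\emph{Step 1: the auxiliary channel.} Let
\[
K_0=1+\frac{1+\bar a}{C},\qquad\delta=\frac{1-\alpha}{K_0n},
\]
so that $n\delta\le\min\{\ell,1\}/K_0$. With $u=\lambda/(1+\lambda)$, the hypothesis reads $u(\xi-nC_{1+\lambda})\le\ell$. Letting $\lambda\to\infty$ gives $\xi\le\ell+n\bar a$. We claim that
\begin{equation}\label{eq:room}
u\bigl(\xi-(n+1)C_{1+\lambda}\bigr)\le\ell-\delta\qquad\text{for all }\lambda>0.
\end{equation}
If $uC\ge\delta$, this follows from the hypothesis and $C_{1+\lambda}\ge C$. If $uC<\delta$, it follows from
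\[
u\xi+\delta\le\delta\Bigl(1+\frac{\ell+n\bar a}{C}\Bigr)\le\frac{\ell}{K_0}\Bigl(1+\frac{1+\bar a}{C}\Bigr)=\ell.
\]
Put $R=\xi/(n+1)$. We choose $(p,U)$ so that $J=J(p,U)$ and the numbers in \eqref{eq:da} satisfy
\begin{equation}\label{eq:choice}
(n+1)\bigl(d+[R-J]^+\bigr)\le\ell-\delta,\qquad C\le a\le\bar a.
\end{equation}
If $R<C$, take $U=W$ and a $p$ with $J(p,W)=C$. If $R\ge C$, take a minimizer in \eqref{eq:DK}. The first inequality then follows from \eqref{eq:room}. The left side of \eqref{eq:DK} is at most $R-C$, so $d+R-J\le R-C$, that is, $a\ge C$.

Now define
\[
\sigma=\frac{\delta}{n+1},\qquad\eta=\frac{\sigma}{2K_1},\qquad A=\log\frac4{\eta\sigma},\qquad
m=\left\lceil\frac{a+2A+2K_1A/a+K_1\log(2n+2)}{c_0}\right\rceil.
\]
We have $\sigma\le\frac12$, $L\le A=O(L)$ and $m=O(L)$. For $j\ge1$, let
\[
\alpha_j=e^{-j(d+\sigma)},\qquad\beta_j=\alpha_je^{-ja}.
\]
None of these choices involves $(G,f)$ or $q$.

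\medskip\noindent\emph{Step 2: good lengths.} Fix a subadditive pair $(G,f)$ and a strictly positive $q\in\cQ$, and take $\varphi$ from Lemma~\ref{lem:phi}. Call $j\in\{1,\dots,n+1\}$ \emph{good} if
\[
\tE\,\varphi(S_j)^\eta\ge(1-e^{-A})\,\varphi(ja)^\eta.
\]
Since $1-e^{-A}=1-\eta\sigma/4\ge e^{-\eta\sigma/2}$, inequality \eqref{eq:holder} shows that a good $j$ satisfies
\[
\E_{P_j}\varphi(S_j)\ge e^{-j(d+\sigma/2)-\sigma/2}\varphi(ja)\ge\alpha_j\,\varphi(ja).
\]
Also, \eqref{eq:overlap} gives $\sum\min\{P_j,Q_j\}\le e^{-A}\le\sigma/2\le1-e^{-\sigma}\le1-\alpha_j$. By Lemma~\ref{lem:phi} and the monotonicity of $G$,
\begin{equation}\label{eq:good}
\mD(\alpha_j\|\beta_j)\le\mD(P_j\|Q_j)\qquad\text{for every good }j.
\end{equation}

\medskip\noindent\emph{Step 3: there are enough good lengths.} Let $k_0=4A/a$. If $j\le n+1$ and $j<k_0$, then Markov's inequality and \eqref{eq:mgf} with $\theta=\frac12$ give
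\[
\widetilde P_j(S_j<ja)\le\exp\Bigl\{\tfrac12\bigl(2K_1A/a+K_1\log(2n+2)-c_0m\bigr)\Bigr\}\le e^{-A}.
\]
Since $\varphi$ is non-negative and non-decreasing, every such $j$ is good.

Next, let $k$ be an integer with $k_0\le k\le n+1$. Put $\theta=2A/(ak)\le\frac12$ and $t=\theta a$, and let $\zeta_j=\lfloor S_j/a\rfloor$ under $\widetilde P_j$. For $j\le k$, the bound $\zeta_j\ge S_j/a-1$ and \eqref{eq:mgf} give
\[
\log\tE\,e^{-t(\zeta_j-j)}\le\theta\bigl(a+2K_1A/a+K_1\log(2n+2)-c_0m\bigr)\le0.
\]
Apply Lemma~\ref{lem:select} to $h(i)=\varphi(ia)^\eta$. Because $\varphi(S_j)^\eta\ge h(\zeta_j)$ and $tk/2=A$, the interval $(k/2,k]$ contains a good length.

\medskip\noindent\emph{Step 4: joining the pieces.} Start from $k=n+1$. While $k\ge k_0$, subtract from $k$ a good length in $(k/2,k]$. Each subtraction at least halves $k$, and the final remainder is zero or good. Hence $n+1=\sum_ij_i$ is a sum of at most
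\[
\nu=2+\Bigl\lfloor\log_2\max\Bigl\{1,\frac{n+1}{k_0}\Bigr\}\Bigr\rfloor=O\Bigl(\log\Bigl(2+\frac nL\Bigr)\Bigr)
\]
good lengths.

Let $w=e^{-(n+1)[R-J]^+}$. By \eqref{eq:choice} we have $w\alpha_{n+1}\ge\alpha$. Since $\beta_{n+1}\le e^{-(n+1)J}$, we also have $w\beta_{n+1}\le e^{-(n+1)R}=\beta$. Moreover $\alpha_{n+1}=\prod_i\alpha_{j_i}$ and $\beta_{n+1}=\prod_i\beta_{j_i}$. Lemma~\ref{lem:basic} and \eqref{eq:good} now give
\begin{equation}\label{eq:pieces}
\mD(\alpha\|\beta)\le\mD(\alpha_{n+1}\|\beta_{n+1})\le\sum_i\mD(\alpha_{j_i}\|\beta_{j_i})\le\sum_i\mD(P_{j_i}\|Q_{j_i}).
\end{equation}
By subadditivity, the last sum is at most
\[
\sum_x\bigl((n+1)p(x)+\nu m\bigr)\mD(W_x\|q)=N\sum_x\hat p(x)\,\mD(W_x\|q),
\]
where $N=n+1+\nu m|\cX|$ and $\hat p$ is a strictly positive distribution. The lengths $j_i$ may depend on $q$, but $N$ and $\hat p$ do not. If $q\in\cQ$ is not strictly positive, the right side is $+\infty$. We may therefore take the infimum over all $q\in\cQ$, which gives $\mD(\alpha\|\beta)\le NC_{G,f}$. Finally, $N-n=O(L\log(2+n/L))$.\qed

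\begin{remark}\label{rem:exact}
The form $G(D_f)$ is essential. In Setting~\ref{set:test}, assign to each experiment the least $n$ such that it can be obtained by passing $(P^{\otimes n},Q^{\otimes n})$ through a channel, and assign $+\infty$ if there is no such $n$. This quantity is subadditive and satisfies data processing, and by construction its single-letter converse is exact.
\end{remark}

\section{Applications}\label{sec:app}
\subsection{Fixed error probability}
For $\epsilon\in(0,1)$, define
\[
B_n(\epsilon)\triangleq\sup\Bigl\{\log\frac1\beta:\ (1-\epsilon,\beta)\text{ is $n$-consistent}\Bigr\}.
\]
By Lemma~\ref{lem:basic}(a), this is the infimum, over subadditive pairs, of the upper bounds that \eqref{eq:converse} gives on $\log(1/\beta)$. In channel coding, $\log(1/\beta)=\log M$.

In Setting~\ref{set:test}, let $V=\Var_P\log(P/Q)$. In Setting~\ref{set:code}, let $q^*$ be the capacity-achieving output distribution and $V_x=\Var_{W_x}\log(W_x/q^*)$. There we let $V$ be the \emph{maximal dispersion}, that is, the maximum of $\sum_xp(x)V_x$ over capacity-achieving $p$. The linear term in the next lemma is well known, and we include a proof because we need the remainder.

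\begin{lemma}\label{lem:taylor}
As $\lambda\downarrow0$, we have $C_{1+\lambda}=C+\lambda V/2+O(\lambda^2)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:taylor}.
\end{proof}

\begin{theorem}\label{thm:second}
In Setting~\ref{set:test} or~\ref{set:code}, assume $V>0$. For fixed $\epsilon\in(0,1)$ and $n\to\infty$,
\[
B_n(\epsilon)=nC+\sqrt{2nV\log\frac1{1-\epsilon}}+O(\log^2n).
\]
\end{theorem}
\begin{proof}
Let $\ell=\log\frac1{1-\epsilon}$ and $\Gamma_n=\inf_{\lambda>0}\{nC_{1+\lambda}+\ell+\ell/\lambda\}$. By \eqref{eq:arimoto} and Theorem~\ref{thm:main}, we have $\Gamma_{n'}\le B_n(\epsilon)\le\Gamma_n$ for some integer $n'=n-O(\log^2n)$. It remains to show that $\Gamma_n=nC+\sqrt{2nV\ell}+O(1)$.

Let $\lambda_n=\sqrt{2\ell/(nV)}$. Taking $\lambda=\lambda_n$ and using Lemma~\ref{lem:taylor} gives the upper bound. For $\lambda\le2\lambda_n$, the lower bound follows from the same lemma and $n\lambda V/2+\ell/\lambda\ge\sqrt{2nV\ell}$. For $\lambda>2\lambda_n$, it follows from $nC_{1+\lambda}\ge nC_{1+2\lambda_n}=nC+\sqrt{2nV\ell}+O(1)$.
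\end{proof}

The true optimum is $nC+\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon)+o(\sqrt n)$, where $\Phi$ is the standard normal distribution function and the $\epsilon$-dispersion $V_\epsilon$ is at most $V$~\cite{strassen,PPV}. Since $\Phi^{-1}(\epsilon)<\sqrt{2\log(1/(1-\epsilon))}$, the method misses it by order $\sqrt n$ for every $\epsilon$. At $\epsilon=10^{-3}$, for example, these two coefficients are about $-3.09$ and $+0.045$.

\begin{remark}
Short multi-letter extensions do not help. In Setting~\ref{set:test}, replace $C_{G,f}$ by $\frac1k\mD(P^{\otimes k}\|Q^{\otimes k})$. By data processing, we may round the length of each experiment on the right of \eqref{eq:pieces} up to a multiple of $k$. This adds at most $\nu k$ to $N$. Thus the $\sqrt n$ term of Theorem~\ref{thm:second} is unchanged for $k=o(\sqrt n/\log n)$.
\end{remark}

The coding converse in~\cite[Theorem~5]{AZGYM} assumes that $G$ is convex. Define $B_n^{\mathrm{cvx}}(\epsilon)$ in the same way as $B_n(\epsilon)$, but using only subadditive pairs with convex $G$.

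\begin{corollary}\label{cor:convex}
In Setting~\ref{set:test} or~\ref{set:code}, for fixed $\epsilon\in(0,1)$ and $n\to\infty$,
\[
B_n^{\mathrm{cvx}}(\epsilon)=\frac{nC}{1-\epsilon}+O(\log^2n).
\]
In particular, \eqref{eq:converse} with convex $G$ cannot prove a strong converse, even if $(G,f)$ varies with $n$.
\end{corollary}
\begin{proof}
The KL divergence gives $(1-\epsilon)B_n^{\mathrm{cvx}}(\epsilon)\le nC+\log2$. For the other direction, let $k$ be a large integer, $\alpha'=1-1/k$ and $\beta'=e^{-kC}$. This point satisfies \eqref{eq:arimoto} at blocklength $k$, so it is $N_k$-consistent with $N_k=k+O(\log^2k)$. Let $w=(1-\epsilon)/\alpha'\le1$. Joint convexity gives $D_f(w\alpha'\|w\beta')\le wD_f(\alpha'\|\beta')$. A convex $G$ satisfies $G(wt)\le wG(t)$, and hence
\[
\mD(1-\epsilon\|w\beta')\le wN_k\,C_{G,f}.
\]
We can choose $k=n/(1-\epsilon)-O(\log^2n)$ with $wN_k\le n$. Then $B_n^{\mathrm{cvx}}(\epsilon)\ge\log(1/(w\beta'))\ge kC$.
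\end{proof}

\subsection{Error exponents}
If $1-\alpha$ is exponentially small in $n$, the extra term in Theorem~\ref{thm:main} is linear in $n$. The following example shows that this cannot be avoided.

\begin{example}\label{ex:tv}
Let $P=(1-t-\tau,t,\tau)$ and $Q=(\tau,t,1-t-\tau)$, where $t\in(0,1)$ and $\tau>0$ is small. Put $R=D_{1/2}(P\|Q)$ and $\beta=1-\alpha=e^{-nR}$, with $n$ large. For $s\ge\frac12$ we have $D_s(\alpha\|\beta)\le\log(\alpha/\beta)\le nR\le nD_s(P\|Q)$. Both experiments are symmetric, so $D_s=\frac s{1-s}D_{1-s}$ for $0<s<\frac12$. Thus no R\'enyi divergence excludes $(\alpha,\beta)$ at blocklength $n$.

Now take $G(z)=-\log(1-z)$ and $f(z)=|z-1|/2$, for which $\mD(P\|Q)=-\log\sum\min\{P,Q\}$. This pair is subadditive, because a minimum of products is at least the product of the minima. It shows that $N$-consistency requires
\[
N\ge\frac{nR-\log2}{-\log(t+2\tau)}.
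\]
As $\tau\to0$ we have $R\to-2\log t$, so the coefficient of $n$ tends to $2$.
\end{example}

It is natural to ask whether such gains can close the gap to the classical exponent
\[
E(R)\triangleq\max_p\min\bigl\{D(U\|W|p):J(p,U)\le R\bigr\}.
\]
This is the Hoeffding exponent in Setting~\ref{set:test} and the sphere-packing exponent in Setting~\ref{set:code}~\cite{SGB,blahut,CK}. For strictly positive channels they cannot.

\begin{theorem}\label{thm:exponent}
In Setting~\ref{set:test} or~\ref{set:code}, assume that all entries of $W$ are positive, and let $0<R<C$. There are $\gamma>0$ and $n_0$ such that, for all $n\ge n_0$, the point
\[
\bigl(1-e^{-n(E(R)+\gamma)},\ e^{-nR}\bigr)
\]
is $n$-consistent.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exponent}.
\end{proof}

Near capacity, Theorem~\ref{thm:main} makes the loss quantitative.

\begin{corollary}
In Setting~\ref{set:test} or~\ref{set:code}, let $K$ be as in Theorem~\ref{thm:main}. Let $0<R<C$ and $E>0$ satisfy $KE\log(2+1/E)<1-R/C$. Then $(1-e^{-nE},e^{-nR})$ is $n$-consistent for all large $n$.
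\end{corollary}
\begin{proof}
The point satisfies \eqref{eq:arimoto} at blocklength $k=\lceil nR/C\rceil$. Apply Theorem~\ref{thm:main} at this blocklength, with $L=nE+\log(2k)$. The ratio $(k+KL\log(2+k/L))/n$ tends to a limit that is at most $R/C+KE\log(2+1/E)<1$.
\end{proof}

As $R\uparrow C$, every upper bound on the error exponent obtained from \eqref{eq:converse} is therefore at least of order $(C-R)/\log\frac1{C-R}$. By comparison, $E(R)$ is of order $(C-R)^2$ for a binary symmetric channel with crossover probability in $(0,\frac12)$.

\begin{remark}
Two questions remain open. We do not know whether the remainder in Theorem~\ref{thm:second} is bounded, and we do not know the best $\gamma$ in Theorem~\ref{thm:exponent}.
\end{remark}

\appendix

\section{Proofs of Lemmas~\ref{lem:basic} and~\ref{lem:phi}}\label{app:basic}
\subsection{Proof of Lemma~\ref{lem:basic}}
Since $G$ is non-decreasing, $\mD$ satisfies data processing. For (a), we may assume $\beta'<\alpha'$. The affine map sending $\beta'$ to $\beta$ and $\alpha'$ to $\alpha$ has slope in $[0,1]$ and maps $[0,1]$ into itself, so it is induced by a binary channel. For (b), use the channel that keeps a $1$ with probability $w$ and otherwise outputs $0$. For (c), apply the logical AND to the product of the two experiments and use subadditivity.\qed

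\subsection{Proof of Lemma~\ref{lem:phi}}
Subtracting from $f$ a supporting line at $1$ does not change $D_f$, so assume $f\ge0$. Put $f_+(z)=f(\max\{z,1\})$ and $f_-(z)=f(\min\{z,1\})$. Both functions are convex and non-negative, $f_-$ is non-increasing, and $D_f=D_{f_+}+D_{f_-}$.

Since $f_+(0)=0$, the ratio $f_+(z)/z$ is non-decreasing. Hence so is $\varphi(t)=e^{-t}f_+(e^t)$. The first hypothesis gives
\[
D_{f_+}(P\|Q)=\E_P\,\varphi(S)\ge\alpha\,\varphi\Bigl(\log\frac\alpha\beta\Bigr)=D_{f_+}(\alpha\|\beta).
\]
Jensen's inequality and the second hypothesis give
\begin{align*}
D_{f_-}(P\|Q)&=\E_Q\,f_-\bigl(\min\{P/Q,1\}\bigr)\ge f_-\Bigl(\sum\min\{P,Q\}\Bigr)\\
&\ge f_-(1-\alpha)\ge(1-\beta)f_-\Bigl(\frac{1-\alpha}{1-\beta}\Bigr)=D_{f_-}(\alpha\|\beta).
\end{align*}
Adding the two inequalities proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}
Implied constants depend only on the setting. Let $e^{-b}$ be the smallest positive entry of $W$, let $n_x=\lfloor jp(x)\rfloor$, and put
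\[
c_0=\min_{q\in\cQ}\sum_xD_{1/2}(W_x\|q).
\]
The minimum exists by compactness and lower semicontinuity. It is positive because no $q\in\cQ$ equals every row of $W$.

\subsection{Proof of \eqref{eq:mgf}}
Let $r=Q$ in Setting~\ref{set:test} and $r=pU$ in Setting~\ref{set:code}, so that $J(p,U)=D(U\|r|p)$. For $p(x)>0$ and $Y\sim U_x$, put
\[
T_x=\log\frac{W_x(Y)}{r(Y)},\qquad Z_x=\frac{q(Y)}{r(Y)}.
\]
Then $T_x\ge-b$, and
\begin{equation}\label{eq:moments}
\sum_xp(x)\E T_x=a,\qquad\sum_xp(x)\E Z_x\le1,\qquad\sum_xp(x)\E T_x^2=O(1).
\end{equation}
Indeed, the last sum is at most $2b^2+2\sum_y(pU)(y)\log^2r(y)$. In Setting~\ref{set:test} the distribution $r$ is fixed and positive, and in Setting~\ref{set:code} we use $z\log^2z\le1$ on $[0,1]$.

A coordinate with law $U_x$ contributes $T_x-\log Z_x$ to $S_j$. We have $e^{-z}\le1-z+e^bz^2/2$ for $z\ge-b$, and $z^{2\theta}\le1+2\theta(z-1)$ for $z\ge0$. By the Cauchy--Schwarz inequality,
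\begin{align*}
\log\E\bigl[e^{-\theta T_x}Z_x^\theta\bigr]&\le\tfrac12\log\E e^{-2\theta T_x}+\tfrac12\log\E Z_x^{2\theta}\\
&\le-\theta\,\E T_x+e^b\theta^2\,\E T_x^2+\theta(\E Z_x-1).
\end{align*}
We multiply by $n_x$ and sum over $x$. From \eqref{eq:moments}, $n_x\le jp(x)$ and $\sum_xn_x\ge j-|\cX|$, we get
\[
\sum_xn_x\E T_x^2=O(j),\qquad\sum_xn_x(\E Z_x-1)\le|\cX|.
\]
In Setting~\ref{set:test} there is no rounding, and $\sum_xn_x\E T_x=ja$. In Setting~\ref{set:code}, $r\ge p(x)U_x$ gives $\E T_x\le D(U_x\|r)\le\log(1/p(x))$, so
\[
(jp(x)-n_x)\,\E T_x\le\min\{1,jp(x)\}\log\frac1{p(x)}\le1+\log j.
\]
In both settings, therefore, $\sum_xn_x\E T_x\ge ja-|\cX|(1+\log j)$.

For each $x$, the remaining $m$ coordinates have law $W_x$. Their total contribution to $\log\tE\,e^{-\theta S_j}$ is
\[
-\theta m\sum_xD_{1-\theta}(W_x\|q)\le-\theta mc_0,
\]
because $1-\theta\ge\frac12$ and $D_s$ is non-decreasing in $s$. Adding the contributions proves \eqref{eq:mgf} for a sufficiently large $K_1$.

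\subsection{Proofs of \eqref{eq:holder} and \eqref{eq:overlap}}
Let $t=\eta/(1-\eta)\le2\eta\le1$. H\"older's inequality gives
\[
\tE\,\psi^\eta=\E_{P_j}\Bigl[\psi^\eta\,\frac{\widetilde P_j}{P_j}\Bigr]\le\bigl(\E_{P_j}\psi\bigr)^\eta\exp\bigl\{\eta\,D_{1+t}(\widetilde P_j\|P_j)\bigr\}.
\]
Under $U_x$, the variable $\log(U_x/W_x)$ is at most $b$ and has second moment at most $2b^2+2|\cY|$. Since $e^z\le1+z+e^bz^2/2$ for $z\le b$, it follows that $D_{1+t}(U_x\|W_x)\le D(U_x\|W_x)+K_1\eta$ for a sufficiently large $K_1$. Thus
\[
D_{1+t}(\widetilde P_j\|P_j)=\sum_xn_xD_{1+t}(U_x\|W_x)\le j(d+K_1\eta),
\]
which proves \eqref{eq:holder}. Finally, \eqref{eq:overlap} follows from
\[
\sum\min\{P_j,Q_j\}\le H_{1/2}(P_j,Q_j)\le\prod_xH_{1/2}(W_x,q)^m\le e^{-c_0m/2}.
\]
This proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:taylor}}\label{app:taylor}
In Setting~\ref{set:test}, the claim is the Taylor expansion of $\lambda D_{1+\lambda}(P\|Q)=\log\E_P(P/Q)^\lambda$. Consider Setting~\ref{set:code}. By the Kuhn--Tucker conditions for capacity, $q^*$ is strictly positive and $D(W_x\|q^*)\le C$ for all $x$. Let $\cX^*$ be the set of inputs for which equality holds. The capacity-achieving distributions are exactly the non-negative vectors $p$ supported on $\cX^*$ with $pW=q^*$.

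\emph{Upper bound.} By linear programming duality, there is a function $g:\cY\to\mathbb R$ with $\E_{q^*}g=V$ and $\E_{W_x}g\ge V_x$ for all $x\in\cX^*$. For small $\lambda$, the vector $q_\lambda=q^*\cdot(1+\lambda(g-V)/2)$ is a distribution, and
\[
D_{1+\lambda}(W_x\|q_\lambda)=D(W_x\|q^*)+\frac\lambda2\bigl(V_x-\E_{W_x}g+V\bigr)+O(\lambda^2).
\]
For $x\in\cX^*$ this is at most $C+\lambda V/2+O(\lambda^2)$. For the other inputs it is less than $C$ when $\lambda$ is small.

\emph{Lower bound.} Let $p$ attain $V$, and let $U_x$ be proportional to $W_x^{1+\lambda}(q^*)^{-\lambda}$. Since $pW=q^*$ is strictly positive, only strictly positive $q$ need to be considered. Jensen's inequality gives
\[
D_{1+\lambda}(W_x\|q)-D_{1+\lambda}(W_x\|q^*)=\frac1\lambda\log\E_{U_x}\Bigl(\frac{q^*}q\Bigr)^\lambda\ge\E_{U_x}\log\frac{q^*}{q}.
\]
The $p$-average of the right side is $D(pU\|q)-D(pU\|q^*)\ge-D(pU\|q^*)$. We have $pU=q^*+O(\lambda)$, so $D(pU\|q^*)=O(\lambda^2)$. Since $\sum_xp(x)D_{1+\lambda}(W_x\|q^*)=C+\lambda V/2+O(\lambda^2)$, the lower bound follows.\qed

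\section{Proof of Theorem~\ref{thm:exponent}}\label{app:exponent}
Write $E=E(R)$, which is positive because $R<C$, and fix a maximizing $p$ in its definition. For $q\in\cQ$ and $s\in(0,1)$, define
\begin{align*}
e(q)&=\min\bigl\{D(U\|W|p):D(U\|q|p)\le R\bigr\},\\
g(s,q)&=\sum_xp(x)\log H_s(W_x,q)+sE+(1-s)R.
\end{align*}
Since $J(p,U)\le D(U\|q|p)$, we have $e(q)\ge E$. The constraint in $e(q)$ is strictly feasible, and the minimum of $sD(U_x\|W_x)+(1-s)D(U_x\|q)$ over $U_x$ is $-\log H_s(W_x,q)$. Lagrange duality therefore gives
\begin{equation}\label{eq:dual}
0\le e(q)-E=\sup_{0<s<1}\frac{-g(s,q)}s.
\end{equation}

\subsection{A local statement}
We show that every $q_0\in\cQ$ has a neighborhood $\mathcal N$ in $\cQ$ and constants $\gamma>0$ and $n_0$ with the following property. For every subadditive $(G,f)$, every strictly positive $q\in\mathcal N$ and every $n\ge n_0$, there are an experiment $(P',Q')$ and an $s\in(0,1)$ such that
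\begin{align}
\mD(P'\|Q')&\le n\sum_xp(x)\,\mD(W_x\|q),\label{eq:cost}\\
\log H_s(P',Q')&\le-n\bigl(s(E+\gamma)+(1-s)R\bigr).\label{eq:gain}
\end{align}

\textbf{Case 1:} $g(s,q_0)<0$ for some $s\in(0,1)$. By continuity, there are $\gamma>0$ and a neighborhood on which $g(s,q)\le-2\gamma$. Let $(P',Q')$ contain $\lfloor np(x)\rfloor$ copies of $(W_x,q)$ for each $x$. Subadditivity gives \eqref{eq:cost}. Each $H_s(W_x,q)$ lies between the smallest entry of $W$ and $1$, so rounding changes $\log H_s(P',Q')$ by $O(1)$, uniformly in $q$. Hence \eqref{eq:gain} holds for large $n$.

\medskip
\textbf{Case 2:} $g(s,q_0)\ge0$ for all $s\in(0,1)$. Then $e(q_0)=E$ by \eqref{eq:dual}.

We first check that $q_0$ is strictly positive, which needs proof only in Setting~\ref{set:code}. Suppose $q_0(y_0)=0$, and let $U$ attain $e(q_0)$. Then $U_x(y_0)=0$ whenever $p(x)>0$. Let $U^\tau$ output $y_0$ with probability $\tau$ and otherwise act as $U$. For small $\tau>0$,
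\[
J(p,U^\tau)=(1-\tau)J(p,U)\le R,\qquad D(U^\tau\|W|p)=E+\tau\log\tau+O(\tau)<E.
\]
This contradicts the choice of $p$.

Thus $g(\cdot,q_0)$ extends smoothly to $[0,1]$, with $g(0,q_0)=R>0$ and $g(1,q_0)=E>0$. The supremum in \eqref{eq:dual} is zero, so there is an $s_0\in(0,1)$ with
\begin{equation}\label{eq:tangent}
g(s_0,q_0)=0,\qquad\partial_sg(s_0,q_0)=0.
\end{equation}
In particular, $g(\cdot,q_0)$ is not affine. Hence some $x_0$ with $p(x_0)>0$ has $W_{x_0}\ne q_0$.

Choose outputs $y,y'$ at which $W_{x_0}/q_0$ takes different values. For $q$ near $q_0$, the four outcomes $yyy$, $yyy'$, $yy'y'$, $y'y'y'$ of the experiment $(W_{x_0}^{\otimes3},q^{\otimes3})$ have distinct positive likelihood ratios $z_1,\dots,z_4$. A non-trivial linear combination of $1$, $z$, $z^{s_0}$ and $z^{s_0}\log z$ has at most three positive zeros, by Rolle's theorem in the variable $\log z$. There is therefore a unique $v\in\mathbb R^4$, depending continuously on $q$, such that
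\begin{equation}\label{eq:v}
\sum_iv_i=\sum_iv_iz_i=\sum_iv_iz_i^{s_0}=0,\qquad\sum_iv_iz_i^{s_0}\log z_i=1.
\end{equation}
Define $(P^\pm,Q^\pm)$ by adding $\pm\kappa v_iz_i$ to $W_{x_0}^{\otimes3}$ and $\pm\kappa v_i$ to $q^{\otimes3}$ at the $i$th of these outcomes. For a small fixed $\kappa>0$ and $q$ near $q_0$, these are pairs of strictly positive distributions. The likelihood ratios are unchanged, so for every $f$,
\[
D_f(P^+\|Q^+)+D_f(P^-\|Q^-)=2D_f(W_{x_0}^{\otimes3}\|q^{\otimes3}).
\]
Hence, for every subadditive pair and every such $q$, at least one of the two signs satisfies
\begin{equation}\label{eq:sign}
\mD(P^\pm\|Q^\pm)\le\mD(W_{x_0}^{\otimes3}\|q^{\otimes3})\le3\,\mD(W_{x_0}\|q).
\end{equation}

On the other hand, \emph{both} signs improve the exponent. Let
\[
g_\pm(s,q)=g(s,q)+\frac{p(x_0)}3\log\frac{H_s(P^\pm,Q^\pm)}{H_s(W_{x_0},q)^3}.
\]
We have $H_s(P^\pm,Q^\pm)=H_s(W_{x_0},q)^3\pm\kappa\sum_iv_iz_i^s$. Together with \eqref{eq:tangent} and \eqref{eq:v}, this gives $g_\pm(s_0,q_0)=0$ and $\partial_sg_\pm(s_0,q_0)\ne0$. So there are $s_+,s_-\in(0,1)$, a number $\gamma>0$ and a compact neighborhood $\mathcal N$ of $q_0$ on which the construction is valid and $g_\pm(s_\pm,q)\le-2\gamma$ for both signs. None of these depends on $(G,f)$.

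Given $(G,f)$ and $q\in\mathcal N$, choose a sign satisfying \eqref{eq:sign}. Let $(P',Q')$ contain $\lfloor np(x_0)/3\rfloor$ copies of $(P^\pm,Q^\pm)$, and $\lfloor np(x)\rfloor$ copies of $(W_x,q)$ for each $x\ne x_0$. Subadditivity gives \eqref{eq:cost}. The rounding errors are bounded on $\mathcal N$, so \eqref{eq:gain} holds with $s=s_\pm$ for large $n$.

\subsection{Completion of the proof}
Finitely many of these neighborhoods cover the compact set $\cQ$. Taking the smallest $\gamma$ and the largest $n_0$, we obtain \eqref{eq:cost} and \eqref{eq:gain} for every strictly positive $q\in\cQ$. Enlarge $n_0$ so that $e^{-nR}\le1-e^{-n(E+\gamma)}$ for $n\ge n_0$.

Let $S=\log(P'/Q')$ and $t=n(R-E-\gamma)$. Markov's inequality and \eqref{eq:gain} give
\[
Q'(S\ge t)\le e^{-st}H_s(P',Q')\le e^{-nR},\qquad P'(S<t)\le e^{(1-s)t}H_s(P',Q')\le e^{-n(E+\gamma)}.
\]
By data processing, Lemma~\ref{lem:basic}(a) and \eqref{eq:cost},
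\[
\mD\bigl(1-e^{-n(E+\gamma)}\,\big\|\,e^{-nR}\bigr)\le n\sum_xp(x)\,\mD(W_x\|q).
\]
If $q$ is not strictly positive, the right side is $+\infty$. Taking the infimum over $q\in\cQ$ bounds the left side by $nC_{G,f}$, as required.\qed

\end{document}
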